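# THE NOISE LIMIT OF THE LOW-RANK HANKEL HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structural prior on value functions must survive the randomness of the environment. The *low-rank Hankel hypothesis* is one such prior, but its justification by mixing covers only expected Hankel matrices. We determine how far it extends to sampled trajectories. Let $\eta$ be the fraction of a sequence's energy that cannot be predicted from its past. For a bounded stationary ergodic sequence, large square Hankel matrices can hold a fraction $1-\delta$ of their energy in a fraction $\kappa<1-\delta$ of their singular values only if $\eta\le e\,G(\kappa,\delta)$. Here $G$ is explicit and lies between $\delta^{1-\kappa}$ and $2\delta^{1-\kappa}$. Exact value functions of finite mixing chains attain this bound up to the factor $e$. In particular, on every finite irreducible aperiodic chain, the effective rank of a nonconstant value sequence approaches full rank as the horizon grows and then $\delta\to0$. The main step shows that, among bounded stationary ergodic sequences with a given innovation variance, white noise asymptotically minimizes the regularized Hankel determinant. A second argument allows changing policies and critics. For bounded values with noise spread over time, it gives the same bound with $e$ replaced by a factor of order at most $\log^2(1/\delta)$ as $\delta\to0$.

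# 1 INTRODUCTION

Reinforcement learning (RL) can exploit regularities in the values seen along a trajectory. Anonymous (2027) reports that the Hankel matrices of trained critics have low effective rank, and builds a regularizer on this observation. That paper supports the hypothesis with a mixing analysis. On a finite, geometrically mixing chain, the conditional *expectation* of the Hankel matrix has rank-$r$ approximations whose error is exponentially small in $r$, whatever the horizon (Eq. (16) there). The experiments, however, measure *sampled* matrices. The paper leaves noisy individual trajectories open, as well as critics under changing policies.

We ask how much randomness a sequence can contain while its Hankel matrix has low effective rank. The noise in a value sequence is not an independent perturbation of a fixed signal. Each random transition affects all later values, and the policy can respond to it. The dynamics could therefore steer the noise into a few singular directions, which may themselves depend on the trajectory. We show that such steering is possible, and that a linear filter already does it almost optimally.

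**Contributions.** Write $\kappa_\delta$ for the normalized effective rank at energy tolerance $\delta$, and $\eta$ for the unpredictable fraction of the energy. All results concern square matrices at long horizons.

(i) *A determinant inequality for one trajectory.* Among bounded stationary ergodic sequences with a given innovation variance, white noise asymptotically minimizes the regularized Hankel determinant (§ 4.1, Theorem 4.1).

(ii) *A rank lower bound under a fixed policy.* For such sequences with $\eta>0$, with probability tending to one,
$$\kappa_\delta\ \ge\ 1-\frac{\log(2e/\eta)}{\log(1/\delta)}.\tag{1}$$
This covers every nonconstant value function of a finite mixing chain (§ 4.2).

(iii) *A rank lower bound under changing policies.* A similar bound holds, with exponentially small failure probability, for bounded adapted sequences whose noise is spread over time (§ 4.3, Theorem 4.4).

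(iv) *Matching value functions.* For $\delta<\eta\le1/2$, some finite mixing chain with noise fraction at least $\eta$ has $\kappa_\delta\le1-\log(1/\eta)/\log(1/\delta)$ with probability tending to one (§ 4.4, Theorem 4.5). In this range only the constant $2e$ in Eq. (1) can be improved.

# 2 RELATED WORK

**Effective Hankel rank.** The closest work is Anonymous (2027), whose rank statistic we use. That paper separates conditional bias from stochastic fluctuation and notes that mixing does not remove the latter. It gives no lower bound on rank. Iosevich (2026) compares another notion of effective Hankel rank with Fourier sparsity. Kapralov et al. (2025) bound the approximate rank of positive semidefinite Hankel matrices from both sides. Neither relates rank to unpredictability.

**Random Hankel matrices.** Bryc et al. (2006) established the limiting spectral law for independent entries; see Bose & Vishwakarma (2026) for a recent treatment. Extensions cover moving-average inputs (Bose et al., 2010; Maurya, 2023). Hokanson (2018) bounds the norm of a Hankel noise matrix, and Nie (2021) bounds the least singular value of structured Gaussian matrices. These results assume a particular noise model. Our bounds allow nonlinear dependence and feedback, and we know of no earlier effective-rank bound in this generality.

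**Prediction and determinants.** Szegő's theory links linear prediction error to determinants of covariance matrices (Grenander & Szegő, 1958). It describes $\mathbb E[HH^\top]$, which can have much larger rank than $H$. For example, $\cos(\theta t+\phi)$ with independent uniform angles $\theta,\phi$ is uncorrelated in $t$, yet its Hankel rank is at most two. Theorem 4.1 is a counterpart of that theory for a single sample path, with nonlinear prediction error in place of linear prediction error.

**Techniques.** Appendix B uses Lindeberg replacement (Chatterjee, 2006) with martingale blocks, as Merlevède & Peligrad (2014) do for matrices with independent rows. Our rows are shifts of one path, and we rely on a shift structure in the Hessian. The resolvent calculation there follows a standard method (Pastur & Shcherbina, 2011). Lemma C.1 is a two-index form of known identities for online ridge regression (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013). The two-level spectrum in Appendix D is the classical noise-shaping filter of signal processing.

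# 3 PRELIMINARIES

**Effective rank.** For a sequence $q$, let $H_n=H_n(q)=(q_{i+j-1})_{i,j=1}^n$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. For $0<\delta<1$, put
$$\kappa_\delta(H_n)=\frac1n\min\Big\{k:\sum_{j>k}\sigma_j^2\le\delta\|H_n\|_{\mathrm F}^2\Big\}.$$
Every matrix has $\kappa_\delta\le1-\delta+1/n$, so we assume throughout that the target ratio satisfies $0<\kappa<1-\delta$. Define
$$G=G(\kappa,\delta)=\Big(\frac{1-\delta}{\kappa}\Big)^{\kappa}\Big(\frac{\delta}{1-\kappa}\Big)^{1-\kappa},\qquad \Lambda=\log\frac G\delta.$$
Since $\kappa<1-\delta$ and $\kappa^{-\kappa}(1-\kappa)^{\kappa-1}\le2$, we have
$$\delta^{1-\kappa}<G<2\delta^{1-\kappa}.\tag{2}$$
In particular $\Lambda>0$. For fixed $\delta$, we have $G\to\delta$ and $\Lambda\to0$ as $\kappa\to0$.

**Innovations.** Let $(q_t)_{t\in\mathbb Z}$ be real, bounded, stationary and not identically zero. Let $\mathcal F_t$ be generated by $(q_s)_{s\le t}$. The *innovation variance* and *noise fraction* are
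$$v=\mathbb E\operatorname{Var}(q_0\mid\mathcal F_{-1}),\qquad \eta=v/\mathbb Eq_0^2.$$
Suppose a policy induces a stationary chain with kernel $P$, reward $R$ and value function $V=R+\gamma PV$, where $0<\gamma<1$. For $q_t=V(s_t)$, conditioning on past states can only reduce the expected variance. Hence $v$ is bounded below in terms of the temporal-difference error:
$$v\ge\mathbb E\operatorname{Var}(V(s_1)\mid s_0)=\gamma^{-2}\,\mathbb E\big[(R(s_0)+\gamma V(s_1)-V(s_0))^2\big].\tag{3}$$

**Spectral factorization.** Integrals over the circle use normalized Lebesgue measure. We use two classical facts (Grenander & Szegő, 1958). By the Fejér–Riesz theorem, an even nonnegative trigonometric polynomial $f\not\equiv0$ of degree at most $k$ has a factorization
$$f(\theta)=\Big|\sum_{j=0}^kc_je^{ij\theta}\Big|^2,\qquad c_j\in\mathbb R,\qquad c_0^2=\exp\int\log f.\tag{4}$$
By the Szegő–Kolmogorov formula, $c_0^2$ is the least mean-square error of linear one-step prediction for a centered stationary sequence with spectral density $f$.

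**Notation.** For $\epsilon>0$ and a complex sequence $z$, write
$$\Psi_{n,\epsilon}(z)=\frac1n\log\det\Big(\epsilon I+\frac1nH_n(z)^*H_n(z)\Big).$$
The sequence $w$ consists of independent circular complex Gaussians with $\mathbb E|w_t|^2=1$. A term $o_{\mathbb P}(1)$ tends to zero in probability as $n\to\infty$.

# 4 THE NOISE LIMIT

## 4.1 Hankel determinants and innovations

Low effective rank forces a small determinant (Lemma A.1). The next theorem shows that innovations force a large one.

**Theorem 4.1** (White noise minimizes the Hankel determinant)**.** *Let $q$ be real, bounded, stationary and ergodic, with innovation variance $v>0$. Fix $\epsilon>0$ and set $\psi_n=\mathbb E\Psi_{n,\epsilon}(\sqrt v\,w)$. Then*
$$\Psi_{n,\epsilon}(q)\ge\psi_n-o_{\mathbb P}(1),\qquad \psi_n\ge\log v-1.$$
*If the $q_t$ are centered and independent, then $\Psi_{n,\epsilon}(q)=\psi_n+o_{\mathbb P}(1)$.*

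No mixing or Markov property is assumed, and the values may be discrete. The proof keeps the part of $q$ determined by the remote past and replaces the rest by a complex Gaussian moving average. Subharmonicity then shows that neither the retained part nor the memory of the moving average can lower the expected log-determinant. Details are in Appendix B.

## 4.2 Sampled rank under a fixed policy

**Theorem 4.2** (Stationary rank bound)**.** *Let $q$ be real, bounded, stationary and ergodic. If $\eta>e\,G(\kappa,\delta)$, then $\mathbb P(\kappa_\delta(H_n)\le\kappa)\to0$. In particular, for $\eta>0$ and each fixed $\delta$, Eq. (1) holds with probability tending to one.*

**Corollary 4.3** (Mixing forces nearly full rank at small tolerance)**.** *Let $(s_t)$ be a finite irreducible aperiodic chain, and let $q_t=F(s_t)$ for a nonconstant real function $F$. The stationary noise fraction $\eta$ is positive. From any initial distribution and for each fixed $\delta$, Eq. (1) holds with probability tending to one.*

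Here $F$ may be the true value function or a frozen critic. Under the same assumptions, Anonymous (2027) approximates the expected matrix of values to any fixed accuracy with rank independent of $n$. For the sampled matrix, the required rank is linear in $n$ once $\delta$ is small, and its ratio to $n$ approaches one as $\delta\to0$. The extension to sampled matrices therefore fails for *every* nonconstant value function in that setting. Both statements are proved in Appendix A.

## 4.3 Changing policies and learned critics

Now let $q_1,\dots,q_{2n-1}\in[-1,1]$ be adapted to any filtration $(\mathcal F_t)_{t\ge0}$, and put $v_t=\operatorname{Var}(q_t\mid\mathcal F_{t-1})$. The critic may be updated at every step, and the policy may use the whole history and the horizon. For a positive integer $\tau$, let $\mathcal N(v,\tau)$ be the event that
$$\sum_{t=(b-1)\tau+1}^{b\tau}v_t\ge\tau v\qquad\text{for all integers }1\le b\le(2n-1)/\tau.$$

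**Theorem 4.4** (Rank bound without stationarity)**.** *Fix $\kappa,\delta$ and $v,\mathcal E>0$ with*
$$v/\mathcal E>(1+\sqrt\Lambda)^4\,G(\kappa,\delta).$$
*There are $c>0$ and $n_0$, depending only on these four numbers, such that for $n\ge n_0$, $1\le\tau\le cn$ and every adapted sequence in $[-1,1]$,*
$$\mathbb P\big(\mathcal N(v,\tau),\ \|H_n\|_{\mathrm F}^2\le n^2\mathcal E,\ \kappa_\delta(H_n)\le\kappa\big)\le e^{-cn}.$$

Noise is needed only on average over blocks of length proportional to the horizon. If $q_t=F(s_t)$ and $F(s')$ has variance at least $v$ after every state–action pair, then $\mathcal N(v,\tau)$ holds under every policy.

By Eq. (2), the factor $(1+\sqrt\Lambda)^4$ is $O(\log^2(1/\delta))$ as $\delta\to0$. It tends to one as $\kappa\to0$. Thus, under the noise and energy conditions of the theorem, the effective rank is linear in $n$ as soon as $v/\mathcal E>\delta$. The proof, in Appendix C, expands the log-determinant in the prediction errors of ridge-fitted recurrences of all orders.

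## 4.4 Value functions that attain the limit

**Theorem 4.5** (Matching construction)**.** *Fix $\kappa,\delta$, a discount $\gamma\in(0,1)$ and $0<\eta_0<G(\kappa,\delta)$. There is a finite irreducible aperiodic Markov reward process whose exact value sequence, in stationarity, has noise fraction greater than $\eta_0$ and satisfies $\mathbb P(\kappa_\delta(H_n)\le\kappa)\to1$.*

The proof is in Appendix D. Viewed as a decision process, the example has one action, so its policy is optimal. Contribution (iv) follows from Eq. (2) by choosing $\kappa$ with $\delta^{1-\kappa}=\eta_0$. For $\delta<\eta_0\le1/2$ this $\kappa$ lies in $(0,1-\delta)$, because $\delta\log(1/\delta)<\log2$.

Let $\eta^\star(\kappa,\delta)$ be the supremum of the noise fractions of bounded stationary ergodic sequences with $\mathbb P(\kappa_\delta(H_n)\le\kappa)\to1$. Theorem 4.4 applies to such sequences after rescaling: with $\tau=\lfloor cn\rfloor$ there are boundedly many blocks, and the ergodic theorem controls each one. The three theorems give
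$$G\ \le\ \eta^\star(\kappa,\delta)\ \le\ \min\{e,\,(1+\sqrt\Lambda)^4\}\,G.$$
For scale, take $\delta=10^{-3}$ and the ratios $0.06$ and $0.3$ quoted by Anonymous (2027). Then $\eta^\star$ lies between $0.18\%$ and $0.52\%$ in the first case, and between $1.4\%$ and $4.0\%$ in the second.

# 5 CONCLUSION

For bounded stationary ergodic value sequences, a rank ratio $\kappa$ at tolerance $\delta$ permits a noise fraction of order $\delta^{1-\kappa}$ and no more. Mixing does not relax this limit. Any explanation of low sampled rank in this setting must therefore also explain why the innovations are small relative to the values.

We have not determined the best constant in place of $e$, or whether the logarithmic factor is needed without stationarity. The results concern long single rollouts. They do not cover stacked rollouts, give numerical guarantees at benchmark horizons, or address the returns achieved by Hankel regularization.

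# A FROM DETERMINANTS TO EFFECTIVE RANK

**Lemma A.1** (Low rank gives a small determinant)**.** *If $\kappa_\delta(H_n)\le\kappa$ and $\|H_n\|_{\mathrm F}^2\le n^2\mathcal E$ with $\mathcal E>0$, then*
$$\Psi_{n,\epsilon}(q)\le\log(\mathcal EG)+\log\Big(1+\frac{\epsilon}{\delta\mathcal E}\Big).$$

*Proof.* If $H_n=0$, the claim follows from $G>\delta$. Otherwise scale $H_n$ up until $\|H_n\|_{\mathrm F}^2=n^2\mathcal E$. This preserves $\kappa_\delta$ and does not decrease $\Psi_{n,\epsilon}$.

Put $s(u)=\sigma_{\lceil un\rceil}^2/n$ for $u\in(0,1]$. Then $\int_0^1s=\mathcal E$ and $d:=\delta\mathcal E-\int_\kappa^1s\ge0$. Let $s_0$ equal $a=(1-\delta)\mathcal E/\kappa$ on $(0,\kappa]$ and $b=\delta\mathcal E/(1-\kappa)$ on $(\kappa,1]$. Note that $a\ge b\ge\delta\mathcal E$. By concavity,
$$\Psi_{n,\epsilon}(q)-\int_0^1\log(\epsilon+s_0)\le\int_0^1\frac{s-s_0}{\epsilon+s_0}=\frac d{\epsilon+a}-\frac d{\epsilon+b}\le0.$$
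Finally, $\epsilon+s_0\le s_0(1+\epsilon/(\delta\mathcal E))$ and $\int_0^1\log s_0=\log(\mathcal EG)$. □

**Proof of Theorem 4.2.** The quantity $\|H_n\|_{\mathrm F}^2/n^2$ is the mean of $n$ identically distributed ergodic averages of length $n$. It therefore converges to $\mathbb Eq_0^2$ in $L^1$. Choose $\mathcal E>\mathbb Eq_0^2$ with $v>e\mathcal EG$. Then choose $\epsilon$ so small that the bound in Lemma A.1 is strictly below $\log v-1$. By Theorem 4.1, that bound holds with probability tending to zero. This proves the first claim.

For Eq. (1), let $\kappa$ be its right-hand side, which we may assume is positive. Since $\delta\log(1/\delta)<1<\log(2e/\eta)$, we have $\kappa<1-\delta$. Eq. (2) gives $eG<2e\delta^{1-\kappa}=\eta$. □

**Proof of Corollary 4.3.** Consider the two-sided stationary chain, which is ergodic. If $v=0$, each $q_t$ is almost surely a function of earlier values. By induction, $q_0$ is then $\mathcal F_{-k}$-measurable up to null sets for every $k$. Thus
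$$q_0=\mathbb E[q_0\mid s_j,\ j\le-k]=(P^kF)(s_{-k}).$$
The right-hand side converges uniformly to $\mathbb Eq_0$. Every state has positive stationary mass, so $F$ is constant, a contradiction. Hence Theorem 4.2 applies. The path law from any other initial distribution has a bounded density with respect to the stationary path law, so the failure probability still tends to zero. □

# B STATIONARY SEQUENCES

We prove Theorem 4.1. After rescaling $q$ and $\epsilon$, assume $|q_t|\le1$, and write $\Psi=\Psi_{n,\epsilon}$. Let $E_t$ be the $n\times n$ indicator matrix of $i+j-1=t$. These matrices are symmetric, have disjoint supports, and satisfy $\|E_t\|_{\mathrm{op}}\le1$ and $\|E_t\|_{\mathrm F}^2\le n$. For a complex sequence $z$, set
$$X=H_n(z)/\sqrt n,\quad S=(\epsilon I+X^*X)^{-1},\quad \widetilde S=(\epsilon I+XX^*)^{-1},\quad A=SX^*.$$

## B.1 Derivatives of the log-determinant

Write $D^k\Psi[d]$ for the $k$th derivative of $u\mapsto\Psi(z+ud)$ at $u=0$, with $u$ real.

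**Lemma B.1** (Shift structure of the Hessian)**.** *There is $C$ depending only on $\epsilon$ such that, for all $z,d\in\mathbb C^{2n-1}$,*
$$|D\Psi[d]|\le\frac{2\|d\|_2}{\sqrt{n\epsilon}},\qquad |D^k\Psi[d]|\le C\Big(\frac{\|d\|_1}{\sqrt n}\Big)^k\quad(k=1,2,3).\tag{5}$$
*Moreover,*
$$D^2\Psi[d]=\frac2n\operatorname{Re}\sum_{s,t}\big(\alpha_{st}\bar d_sd_t-\beta_{st}d_sd_t\big),\tag{6}$$
*where $\alpha,\beta$ do not depend on $d$, the matrix $\beta$ is symmetric, and*
$$|\alpha_{st}|\le C,\qquad\sum_t|\beta_{st}|^2\le C,\qquad|\alpha_{s+1,t+1}-\alpha_{st}|+|\beta_{s+1,t}-\beta_{s,t+1}|\le\frac Cn.\tag{7}$$

*Proof.* Let $\Delta=H_n(d)/\sqrt n$, so that $\|\Delta\|_{\mathrm F}\le\|d\|_2$ and $\|\Delta\|_{\mathrm{op}}\le\|d\|_1/\sqrt n$. Consider
$$\mathcal M=\begin{pmatrix}\sqrt\epsilon I&X\\-X^*&\sqrt\epsilon I\end{pmatrix},\qquad \mathcal M^{-1}=\begin{pmatrix}\sqrt\epsilon\,\widetilde S&-A^*\\A&\sqrt\epsilon\,S\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0&\Delta\\-\Delta^*&0\end{pmatrix}.$$
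We have $n\Psi=\log\det\mathcal M$. Since $\mathcal M-\sqrt\epsilon I$ is skew-Hermitian, $\|\mathcal M^{-1}\|_{\mathrm{op}}\le\epsilon^{-1/2}$. The formula
$$D^k\Psi[d]=\frac{(-1)^{k-1}(k-1)!}{n}\operatorname{tr}\big[(\mathcal M^{-1}\mathcal D)^k\big]$$
gives Eq. (5). It also gives Eq. (6), with
$$\alpha_{st}=\frac\epsilon n\operatorname{tr}(SE_s\widetilde SE_t),\qquad\beta_{st}=\frac1n\operatorname{tr}(AE_sAE_t).$$
Thus $|\alpha_{st}|\le1/\epsilon$. By Bessel's inequality, $\sum_t|\beta_{st}|^2\le\|AE_sA\|_{\mathrm F}^2/n\le\epsilon^{-2}$.

For the last bound, write $B\sim B'$ if the rank of $B-B'$ is bounded by an absolute constant. Let $Z$ be the cyclic shift, $(Zx)_i=x_{i-1}$. Comparing entries away from the boundary gives
$$ZXZ\sim X,\qquad ZE_t\sim E_{t+1}\sim E_tZ^*.$$
Replacing $X$ by $ZXZ$ changes $\mathcal M$, and hence $\mathcal M^{-1}$, by a matrix of bounded rank. It replaces $\widetilde S$ by $Z\widetilde SZ^*$ and $A$ by $Z^*AZ^*$. Therefore $Z^*\widetilde SZ\sim\widetilde S$ and $Z^*A\sim AZ$. It follows that
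$$E_{s+1}\widetilde SE_{t+1}\sim E_s\widetilde SE_t,\qquad E_{s+1}AE_t\sim E_sAE_{t+1}.$$
A matrix of bounded rank and bounded operator norm has bounded trace. This proves Eq. (7). □

## B.2 Gaussian replacement

Fix an integer $K\ge1$, let $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$, and define
$$x_t=q_t-\mathbb E[q_t\mid\mathcal F_{t-K}],\qquad y_t=\mathbb E[q_t\mid\mathcal F_{-\infty}].$$
The number $\rho_K=\|q_t-x_t-y_t\|_{L^2}$ is independent of $t$. It tends to zero as $K\to\infty$, by reverse martingale convergence. Eq. (5) gives
$$\mathbb E|\Psi(q)-\Psi(y+x)|\le2\sqrt{2/\epsilon}\,\rho_K.\tag{8}$$

The sequence $x$ is adapted, stationary and ergodic, with $|x_t|\le2$ and $\mathbb E[x_t\mid\mathcal F_{t-K}]=0$. Its covariance $\Gamma(h)=\mathbb Ex_0x_h$ therefore vanishes for $|h|\ge K$. Its linear prediction error is at least $\mathbb E\operatorname{Var}(x_0\mid\mathcal F_{-1})=v$. Factor its spectral density by Eq. (4), so that $c_0^2\ge v$. With $w$ independent of $q$, put
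$$g_t=\sum_{j=0}^{K-1}c_jw_{t-j}.$$
Then $\mathbb E\bar g_sg_t=\Gamma(t-s)$ and $\mathbb Eg_sg_t=0$.

**Lemma B.2** (Replacement)**.** *For fixed $K$ and $\epsilon$, as $n\to\infty$,*
$$\mathbb E\varphi(\Psi(y+x))-\mathbb E\varphi(\Psi(y+g))\to0,$$
*uniformly over smooth $\varphi$ whose first three derivatives are bounded by one.*

*Proof.* Constants may depend on $K$ and $\epsilon$.

*Step 1: separate the blocks.* Fix an integer $M\ge K$ and put $t_b=b(M+K)$. Use the blocks $I_b=\{t_b+K+1,\dots,t_{b+1}\}$, $b\ge0$, that lie in $[1,2n-1]$. There are at most $2n/M$ of them. By Eq. (5), setting $x$ and $g$ to zero outside these blocks changes each expectation by at most $C(1/M+M/n)^{1/2}$.

The remaining difference telescopes into the sum over $b$ of
$$\mathbb E\varphi\big(\Psi(z_b+x1_{I_b})\big)-\mathbb E\varphi\big(\Psi(z_b+g1_{I_b})\big),\qquad z_b=y+\sum_{b'<b}x1_{I_{b'}}+\sum_{b'>b}g1_{I_{b'}}.$$
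Let $\mathcal G_b$ be generated by $\mathcal F_{t_b}$ and the later Gaussian blocks. Then $z_b$ is $\mathcal G_b$-measurable, $g1_{I_b}$ is independent of $\mathcal G_b$, and both increments have conditional mean zero. For $s,t\in I_b$, the conditional covariance $\Sigma_{st}=\mathbb E[x_sx_t\mid\mathcal G_b]$ is bounded by $4$ and vanishes when $|s-t|\ge K$.

*Step 2: expand at $z_b$.* The first-order Taylor terms have mean zero. By Eq. (5), the third-order remainders have mean at most $CM^3n^{-3/2}$ in absolute value. The second derivative in direction $d$ is
$$\varphi''(\Psi(z_b))\,(D\Psi[d])^2+\varphi'(\Psi(z_b))\,D^2\Psi[d].$$
Here $D\Psi[d]=\operatorname{Re}\sum_t\ell_td_t$, where $\ell$ is $\mathcal G_b$-measurable and $\|\ell\|_2^2\le C/n$. Both increments have banded conditional covariance matrices of operator norm at most $C$. So the first summand has mean at most $C/n$ in absolute value.

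*Step 3: compare the Hessian terms.* The coefficients in Eq. (6) are $\mathcal G_b$-measurable. By Eq. (7), on $I_b\times I_b$ we may write
$$\alpha_{st}=\alpha'_{t-s}+O(M/n),\qquad\beta_{st}=\beta'_{s+t}+O(M/n),$$
with $|\alpha'_h|\le C$. Take the $2M-1$ numbers $\beta'_u$ from the first row and last column of the block, so that $\sum_u|\beta'_u|^2\le C$.

The Gaussian increment contributes zero to the conditional mean of the $\beta$ term. For the other increment, each value of $s+t$ occurs in at most $2K$ nonzero entries of $\Sigma$. Cauchy–Schwarz gives
$$\Big|\sum_{s,t}\beta_{st}\Sigma_{st}\Big|\le C\sqrt M+CM^2/n.$$
The conditional means of the two $\alpha$ terms differ by
$$\Big|\sum_{s,t}\alpha_{st}\big(\Sigma_{st}-\Gamma(t-s)\big)\Big|\le C\sum_{|h|<K}\Big|\sum_{s:\,s,s+h\in I_b}\big(\Sigma_{s,s+h}-\Gamma(h)\big)\Big|+CM^2/n.$$
Apply conditional Jensen and the $L^1$ ergodic theorem to $x_sx_{s+h}$. The sum over $h$ then has mean at most $Me_M$, where $e_M\to0$ as $M\to\infty$. By stationarity, $e_M$ does not depend on $b$ or $n$.

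*Step 4: sum over blocks.* Each block contributes at most $(C/n)(\sqrt M+Me_M+M^3n^{-1/2})$. Including the error from Step 1, the limit superior of the total is at most $C(M^{-1/2}+e_M)$. Let $M\to\infty$. □

## B.3 The Gaussian comparison

**Lemma B.3** (Removing the mean and the memory)**.** *For every deterministic sequence $y$, we have $\mathbb E\Psi(y+g)\ge\psi_n$.*

*Proof.* By Cauchy–Binet, $\det(\epsilon I+X^*X)$ is a positive combination of the squared moduli of all minors of $X$, including the empty minor. The logarithm of a sum of squared moduli of polynomials is subharmonic. Hence, if $z(\zeta)$ is polynomial in $\zeta\in\mathbb C$, then $\Psi(z(0))$ is at most the average of $\Psi(z(\zeta))$ over $|\zeta|=1$.

First take $z(\zeta)=\zeta y+g$. For $|\zeta|=1$, the variable $\Psi(\zeta y+g)=\Psi(y+\bar\zeta g)$ has the law of $\Psi(y+g)$. Thus $\mathbb E\Psi(g)\le\mathbb E\Psi(y+g)$.

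Next take $z_t(\zeta)=\sum_jc_j\zeta^jw_{t-j}$. For $|\zeta|=1$, this sequence has the law of $(\zeta^tg_t)$, because $(\zeta^{-s}w_s)$ has the law of $w$. Multiplying a sequence by $\zeta^t$ multiplies its Hankel matrix on both sides by diagonal unitaries, which preserves $\Psi$. Thus $\mathbb E\Psi(c_0w)\le\mathbb E\Psi(g)$. Finally, $c_0^2\ge v$ gives $\psi_n\le\mathbb E\Psi(c_0w)$. □

**Lemma B.4** (White noise)**.** *For all $n$ and $\epsilon$, we have $\psi_n\ge\log v-1$.*

*Proof.* By scaling, assume $v=1$, and take $z=w$. Put $m=\partial_\epsilon\psi_n=\mathbb E\operatorname{tr}S/n$. Differentiation gives $\partial A/\partial\bar w_t=\epsilon n^{-1/2}SE_t\widetilde S$. Gaussian integration by parts then yields
$$1-\epsilon m=\frac1n\mathbb E\operatorname{tr}(AX)=\frac\epsilon{n^2}\mathbb E\sum_t\operatorname{tr}(SE_t\widetilde SE_t).$$
Since $X^\top=X$, the matrix $\widetilde S$ is the entrywise conjugate of $S$. Therefore
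$$\sum_t\operatorname{tr}(SE_t\widetilde SE_t)=\sum_h\Big|\sum_{i-j=h}S_{ij}\Big|^2\ge(\operatorname{tr}S)^2.$$
By Jensen's inequality, $\epsilon m(1+m)\le1$. So $m\le m_0$, where $m_0>0$ solves $\epsilon m_0(1+m_0)=1$.

The function
$$\phi(\epsilon)=\log(1+1/m_0)-\frac{m_0}{1+m_0}$$
satisfies $\phi'=m_0$. Hence $\psi_n-\phi$ is nonincreasing in $\epsilon$. Both $\psi_n-\log\epsilon$ and $\phi-\log\epsilon$ tend to zero as $\epsilon\to\infty$. Consequently $\psi_n\ge\phi>-1$. □

**Proof of Theorem 4.1.** Choose a smooth nonincreasing $\varphi$ that is positive on $(-\infty,0)$ and zero on $[0,\infty)$, with its first three derivatives bounded by one.

Condition on $y$. By Eq. (5), $\Psi(y+g)$ is a $C/\sqrt n$-Lipschitz function of $w$. The Gaussian Poincaré inequality bounds its conditional variance by $C/n$. By Lemma B.3, its conditional mean is at least $\psi_n$. Hence $\mathbb E\varphi(\Psi(y+g)-\psi_n)\to0$. Lemma B.2 and Eq. (8) now give
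$$\limsup_n\mathbb E\varphi(\Psi(q)-\psi_n)\le2\sqrt{2/\epsilon}\,\rho_K.$$
Letting $K\to\infty$ and applying Markov's inequality proves the first claim. The second is Lemma B.4.

For centered independent entries, take $K=1$. Then $x=q$, $y=0$, and $g$ has the law of $\sqrt v\,w$. The mean of $\Psi(g)$ is exactly $\psi_n$, so the same argument with $u\mapsto\varphi(-u)$ gives the reverse inequality. □

# C ADAPTED SEQUENCES

**Lemma C.1** (The determinant as a sum of recurrence errors)**.** *For a real $n\times n$ matrix $X$, there are numbers $\widehat X_{ij}$ and $h_{ij},\mu_{ij}\ge0$ with*
$$\mu_{ij}=\log\big(1+(X_{ij}-\widehat X_{ij})^2e^{-h_{ij}}\big),\qquad h_{ij}=\sum_{l<j}\mu_{il}+\sum_{k<i}\mu_{kj},$$
*and $\sum_{i,j}\mu_{ij}=\log\det(I+XX^\top)$. Both $\widehat X_{ij}$ and $h_{ij}$ are continuous functions of the entries $X_{kl}$ with $k\le i$, $l\le j$ and $(k,l)\ne(i,j)$.*

*Proof.* Write the upper-left $i\times j$ submatrix as
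$$Y=\begin{pmatrix}B&u\\p^\top&X_{ij}\end{pmatrix},\qquad D_{ij}=\det(I+YY^\top)=\det\begin{pmatrix}I&Y\\-Y^\top&I\end{pmatrix},$$
with $D_{0j}=D_{i0}=1$. In the last matrix, eliminate all indices except those of the last row and last column of $Y$. The eliminated block has determinant $D_{i-1,j-1}$. The Schur complement is
$$\begin{pmatrix}a&X_{ij}-\widehat X_{ij}\\\widehat X_{ij}-X_{ij}&b\end{pmatrix},$$
where
$$a=1+p^\top(I+B^\top B)^{-1}p,\quad b=1+u^\top(I+BB^\top)^{-1}u,\quad\widehat X_{ij}=p^\top B^\top(I+BB^\top)^{-1}u.$$
Consequently,
$$\frac{D_{i,j-1}}{D_{i-1,j-1}}=a,\qquad\frac{D_{i-1,j}}{D_{i-1,j-1}}=b,\qquad\frac{D_{ij}}{D_{i-1,j-1}}=ab+(X_{ij}-\widehat X_{ij})^2.$$
Set $h_{ij}=\log(ab)$ and $\mu_{ij}=\log\big(D_{ij}D_{i-1,j-1}/(D_{i-1,j}D_{i,j-1})\big)$. This gives the first identity. Telescoping gives $\log D_{ij}=\sum_{k\le i,\,l\le j}\mu_{kl}$, which implies the other two. □

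For a Hankel matrix, $\widehat X_{ij}$ is the forecast of an order-$(j-1)$ recurrence fitted by ridge regression to the preceding $i-1$ windows.

**Proposition C.2** (Determinant bound without stationarity)**.** *Let $v,\epsilon,L>0$ satisfy $v>\epsilon L(1+L)e^L$. There are $c>0$ and $n_0$, depending only on these numbers, such that for $n\ge n_0$, $1\le\tau\le cn$ and every adapted sequence in $[-1,1]$,*
$$\mathbb P\big(\mathcal N(v,\tau),\ \Psi_{n,\epsilon}(q)\le\log\epsilon+L\big)\le e^{-cn}.$$

*Proof.* Apply Lemma C.1 to $X=H_n/\sqrt{n\epsilon}$. Call the event in the statement $\mathcal A$. On $\mathcal A$ we have $\sum\mu_{ij}\le nL$. We derive incompatible bounds on
$$U=\frac1{n^2\epsilon}\sum_{i,j}v_{i+j-1}e^{-h_{ij}}.$$

*Step 1: an upper bound from unpredictability.* For $t=i+j-1$, both $\widehat X_{ij}$ and $h_{ij}$ are $\mathcal F_{t-1}$-measurable. Let $\widehat q_{ij}$ be $\sqrt{n\epsilon}\,\widehat X_{ij}$ clipped to $[-1,1]$, and define
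$$y_{ij}=\frac{(q_t-\widehat q_{ij})^2e^{-h_{ij}}}{n\epsilon}\le\frac4{n\epsilon},\qquad Y_t=\sum_{i+j-1=t}y_{ij}\le\frac4\epsilon.$$
Clipping cannot increase the error, so $\mu_{ij}\ge\log(1+y_{ij})\ge y_{ij}/(1+4/(n\epsilon))$. No forecast has conditional mean-square error below $v_t$, so $\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge nU$.

Fix $\lambda\in(0,1)$. For $0\le u\le\lambda$ we have $e^{-u}\le1-(1-\lambda)u$. Taking $u=\lambda\epsilon Y_t/4$ shows that
$$\exp\Big(\frac{\lambda\epsilon}4\sum_{s\le t}\big((1-\lambda)\mathbb E[Y_s\mid\mathcal F_{s-1}]-Y_s\big)\Big)$$
is a supermartingale starting at one. By Markov's inequality, $(1-\lambda)nU\le\sum_tY_t+\lambda n$ outside an exceptional event of probability at most $e^{-\lambda^2\epsilon n/4}$. On $\mathcal A$, and outside that event,
$$U\le\frac{(1+4/(n\epsilon))L+\lambda}{1-\lambda}.\tag{9}$$

*Step 2: a lower bound from a band.* Work on $\mathcal A$. Choose weights $0\le\omega_t\le v_t/v$ that sum to exactly $\tau$ on each complete block and vanish after the last one. The total weight of any interval in $[1,2n-1]$ differs from its length by at most $2\tau$.

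Let $\theta=2/(2+L)$ and $\mathcal B=\{(i,j):|i-j|\le\theta n\}$, and give cell $(i,j)$ the weight $\omega_{i+j-1}$. Summing by rows, the total weight of $\mathcal B$ is
$$W=n^2\big(\theta(2-\theta)+O(\tau/n)\big).$$

Fix any cell $(k,l)$. Consider the cells of $\mathcal B$ to its right in row $k$, and those below it in column $l$. If $(k,l)\in\mathcal B$, these two intervals have total length at most $(k+\theta n-l)+(l+\theta n-k)=2\theta n$. Otherwise one interval is empty and the other has length at most $2\theta n+1$. In both cases their total weight is at most $2\theta n+5\tau$. The formula for $h_{ij}$ therefore gives
$$\sum_{(i,j)\in\mathcal B}\omega_{i+j-1}h_{ij}\le(2\theta n+5\tau)\sum_{k,l}\mu_{kl}\le(2\theta n+5\tau)\,nL.$$
For small $\tau/n$, Jensen's inequality yields
$$U\ge\frac{vW}{n^2\epsilon}\exp\Big(-\frac{(2\theta n+5\tau)nL}W\Big)=\frac v\epsilon\,\theta(2-\theta)\,e^{-2L/(2-\theta)}+O(\tau/n),$$
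with constants depending only on $v,\epsilon,L$. For our choice of $\theta$,
$$\theta(2-\theta)e^{-2L/(2-\theta)}=\frac{4(1+L)}{(2+L)^2}\,e^{-L}e^{-L/(1+L)}\ge\frac{e^{-L}}{1+L}.$$
The last step uses $e^{-u}\ge(1-u/2)^2$ at $u=L/(1+L)$. Hence
$$U\ge\frac{ve^{-L}}{\epsilon(1+L)}-O(\tau/n).\tag{10}$$

*Step 3: compare.* The leading term in Eq. (10) is strictly larger than $L$. For small $\lambda$, small $\tau/n$ and large $n$, this contradicts Eq. (9). Thus $\mathcal A$ lies in the exceptional event of Step 1. Take $c\le\lambda^2\epsilon/4$ small enough. □

**Proof of Theorem 4.4.** Put $x=\sqrt\Lambda$, $\epsilon=\delta\mathcal E/x$ and $L=\Lambda+\log(1+x)$. By Lemma A.1, the rank and energy conditions imply $\Psi_{n,\epsilon}(q)\le\log\epsilon+L$. Since $L\le x^2+x$ and $e^L=(1+x)G/\delta$,
$$\epsilon L(1+L)e^L\le\mathcal EG\,(1+x)^2(1+x+x^2)\le\mathcal EG\,(1+x)^4<v.$$
Proposition C.2 applies. □

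# D THE MATCHING CONSTRUCTION

*Proof of Theorem 4.5. Step 1: choose the spectrum.* By continuity, choose $0<\kappa'<\kappa$ and $0<\delta'<\delta$ with $G(\kappa',\delta')>\eta_0$. Let $f_0$ equal $(1-\delta')/\kappa'$ on $J=[-\pi\kappa',\pi\kappa']$ and $\delta'/(1-\kappa')$ on the rest of the circle. Then
$$\int f_0=1,\qquad\int_{J^c}f_0=\delta',\qquad\exp\int\log f_0=G(\kappa',\delta').$$
The Fejér means of $f_0$ are even, have mean one, lie between its two values and converge to it almost everywhere. By bounded convergence, one such mean $f$, of degree at most $k$, satisfies $\int_{J^c}f<\delta$ and $\exp\int\log f>\eta_0$. Factor it by Eq. (4). Then $\sum_jc_j^2=1$ and $c_0^2>\eta_0$.

*Step 2: realize it as a value function.* Let $\xi_t$ be independent uniform signs, and set
$$s_t=(\xi_t,\dots,\xi_{t-k}),\qquad V(s_t)=\sum_{j=0}^kc_j\xi_{t-j},\qquad R=V-\gamma PV,$$
where $P$ is the kernel of $(s_t)$. The chain is exactly uniform after $k+1$ steps, so it is irreducible and aperiodic. The Bellman equation has a unique solution, so $V$ is its value function. The sequence $q_t=V(s_t)$ has spectral density $f$ and energy one. Its temporal-difference error is $\gamma c_0\xi_{t+1}$, so Eq. (3) gives $\eta\ge c_0^2>\eta_0$.

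*Step 3: bound the rank.* Let $\Pi$ project onto the orthonormal Fourier vectors $u_\theta=(e^{ij\theta}/\sqrt n)_{j=1}^n$ with $\theta\in(2\pi/n)\mathbb Z\cap J$. Its rank is at most $\kappa'n+1\le\kappa n$ for large $n$. The covariances of $q$ vanish beyond lag $k$. Hence every column $h$ of $H_n$ satisfies $\mathbb E|\langle h,u_\theta\rangle|^2=f(\theta)+O(1/n)$, uniformly in $\theta$. Riemann sums give
$$\frac{\mathbb E\|(I-\Pi)H_n\|_{\mathrm F}^2}{n^2}\to\int_{J^c}f<\delta,\qquad\frac{\mathbb E\|H_n\|_{\mathrm F}^2}{n^2}=1.$$
Each of these two normalized squared norms is a quadratic form $\xi^\top Q\xi$ in $2n-1+k$ signs, with $Q$ real and symmetric. Since $\|H_n\|_{\mathrm F}^2\le n\|c\|_1^2\|\xi\|_2^2$, we have $0\preceq Q\preceq(\|c\|_1^2/n)I$. Each variance is therefore at most $2\|Q\|_{\mathrm F}^2=O(1/n)$.

With probability tending to one, $\|H_n-\Pi H_n\|_{\mathrm F}^2\le\delta\|H_n\|_{\mathrm F}^2$. On that event the Eckart–Young theorem gives $\kappa_\delta(H_n)\le\kappa$. □
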